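# The value of interruptible setup and processing times in stochastic dynamic job scheduling: A sharp bound at every load

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the queueing control problem of Tian and Shone (2025), in which a server travels on a network to process randomly arriving jobs and may abandon a setup or a job at any moment. We ask how much this freedom is worth. We prove that every policy can be imitated by one that interrupts nothing, with each job delayed by a random time whose distribution does not depend on the policy, the arrivals or the load. The optimal costs with and without interruptions therefore differ by an explicit amount that stays bounded in heavy traffic. For setups, the gain per job is at most the mean duration of the longest direct setup, and we show that this is sharp at every load. The construction extends to several servers and, with a logarithmic error, to multiclass queueing networks. Finally, we show that the $K$-stop heuristics, which were designed to exploit interruptions, can be unstable on a four-node network for every $K$ and at every load.

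*Keywords:* Job scheduling; polling systems; preemption; coupling; index heuristics

## 1 Introduction

When one server is shared by several queues and can move between them instantly, linear holding costs are minimized by the $c\mu$-rule. Once switching takes time, optimal policies are known only in special cases. Research has therefore concentrated on heuristics (Duenyas and Van Oyen (1996)), heavy-traffic approximations (Reiman and Wein (1998)) and lower bounds (Bertsimas and Niño-Mora (1999), Lan and Olsen (2006)). This literature normally assumes that a setup, once begun, must be finished.

Tian and Shone (2025) removed that assumption. Their server walks on a network, and a setup is a path between two demand points. Suppose, for example, that the paths from point 1 to points 2 and 3 share their first few edges. A server leaving point 1 can postpone its choice until it reaches the fork, or turn back if an urgent job arrives behind it. It can also abandon a job in the middle of processing. In their experiments, a heuristic that uses these options improves on that of Duenyas and Van Oyen by about 17% at low loads and 3% at high loads.

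These figures compare two heuristics. They leave open how far apart the two *optimal* costs can be. Neither optimal policy is known, so the question cannot be settled by calculation. Nor can we simply postpone each interruption until the current activity ends. A server that decides late may save travel time, and near capacity a small saving of time can have an arbitrarily large effect on queue lengths.

We answer the question by showing that any policy can be imitated without interruptions and without any loss of capacity. The imitating server runs slightly behind a simulated copy of the original one, so it knows where each journey will end before setting out. The difficulty is that activity times are random. If the two servers use independent times, the lag between them behaves like a random walk. We prevent this by using the durations experienced by the real server to drive the simulation.

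Earlier comparisons of preemptive and nonpreemptive control use the structure of particular policies. Without setups, the single-server gap can be read from the classical priority formulas (Cobham (1954)). Nonpreemptive policies approach the preemptive optimum in certain many-server limits (Atar et al. (2004), Ata and Gurvich (2012)), and discrete-review policies are asymptotically optimal under complete resource pooling (Ata and Kumar (2005)). Hong and Scully (2023) bound the suboptimality of the Gittins policy when servers need a setup after idling. We are not aware of an earlier load-independent comparison for arbitrary policies with sequence-dependent setups.

The closest methodological precedent is Parekh and Gallager (1993), who imitate a fluid discipline to within one packet when packet lengths are known. Following a simulated schedule is also the approach of Phillips et al. (1998) and Shah et al. (2014), and the value of foresight in queues is studied by Spencer et al. (2014). Our coupling uses the identity for exponential variables behind the autoregressive process of Gaver and Lewis (1980). It is similar in spirit to the intertwining constructions of Fill (2009).

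Our contributions are the following.

- We show that interruptions can be removed from any policy at the price of a delay with an explicit distribution (Theorem 3.1). On any fixed network, their relative value is $O(1-\rho)$ as the load $\rho$ tends to 1.
- We show that the resulting bound on the value of interruptible setups is best possible, for every load and every setup length (Theorem 3.5).
- We extend the construction to several servers and to jobs with several stages (Theorem 3.6).
- We show that the stability of the $K$-stop heuristics, established by Tian and Shone for identical job types, fails in general (Theorem 4.1).

Section 2 describes the model. Section 3 presents the results on interruptions, Section 4 treats the $K$-stop heuristics and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

Let $(V,E)$ be a finite connected graph and let $D\subseteq V$ be a set of at least two *demand points*. The other nodes are *intermediate stages*. We write $\delta(i,j)$ for the number of edges on a shortest path from $i$ to $j$. Jobs of type $i\in D$ arrive at node $i$ in independent Poisson streams of rate $\lambda_i$, and each costs $c_i>0$ per unit time until it leaves. The system starts empty, with the server at a demand point.

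We work in continuous time. At each instant the server is engaged in one *activity*, which completes at a given rate:

- processing a job at its current demand point $i$, at rate $\mu_i$;
- attempting an edge from its current node, at rate $\tau$;
- pausing. It is convenient to let a pause also complete at rate $\tau$, with no effect.

A completed activity is called a *step*. Thus every step is a job step, an edge step or a pause.

A *policy* chooses the activity as a piecewise constant, right-continuous function of time. It may use the *history*, which consists of the arrivals and steps so far and an independent random seed. If $x_i(t)$ is the number of type $i$ jobs present, the average cost of policy $\theta$ is

$$g_\theta=\liminf_{T\to\infty}\frac1T\,\mathbb E_\theta\int_0^T\sum_{i\in D}c_ix_i(t)\,dt .$$

**Definition 2.1.** A *trip* is a journey along a shortest path between two demand points, where the path is chosen before the first edge is attempted and the server does nothing else until it arrives. A policy is *setup-committed* if it moves only by trips. It is *committed* if it also processes each job without interruption.

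Let $g^*\le g^S\le g^C$ be the infima of $g_\theta$ over all policies, setup-committed policies and committed policies, respectively. All three classes allow randomization and deliberate idleness. The first contains every stationary policy of the Markov decision process of Tian and Shone. The last imposes the two restrictions used by Duenyas and Van Oyen.

**Definition 2.2.** The *span* $M$ of the network is the largest value of $\delta(i,j)$ over pairs of demand points that are joined by a path with no demand point in its interior.

The span is at most the diameter, and $M/\tau$ is the mean duration of the longest direct setup. We also define

$$\rho=\sum_{i\in D}\frac{\lambda_i}{\mu_i},\qquad W=\sum_{i\in D}c_i\lambda_i,\qquad \nu=\min\Big\{\tau,\ \min_{i\in D}\mu_i\Big\},\qquad L=\frac{M-1}{\tau}+\frac1\nu .$$

Delaying every job by one time unit raises the average cost by $W$. We write $\mathrm{Exp}(r)$ for the exponential distribution with rate $r$, and $\mathrm{Erl}(m,r)$ for the distribution of the sum of $m\ge0$ independent such variables.

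## 3 The value of interruptions

### 3.1 Main result

**Theorem 3.1. (Removing interruptions.)** *For every policy $\theta$ there are a setup-committed policy $\theta^S$ and a committed policy $\theta^C$, each of which can be coupled with $\theta$ on the same arrivals as follows. If job $q$ leaves at time $t_q<\infty$ under $\theta$, then it leaves at time $t_q+Z_q$ under the new policy. Given the entire arrival process and the history of $\theta$ up to $t_q$:*

*(a) under $\theta^S$, the delay $Z_q$ has distribution $\mathrm{Erl}(M,\tau)$;*

*(b) under $\theta^C$, it is the sum of independent $\mathrm{Erl}(M-1,\tau)$ and $\mathrm{Exp}(\nu)$ variables.*

The sojourn time of each job is thus its original sojourn time plus an independent variable, so the theorem controls tails as well as means. The proof uses neither stability nor the Poisson assumption. It applies to any exogenous arrival process with finitely many arrivals in bounded intervals.

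**Corollary 3.2.** *On every network and at every load,*

$$g^*\le g^S\le g^*+WM/\tau,\qquad g^*\le g^C\le g^*+WL. \tag{1}$$

*Proof.* Under $\theta^C$, the time that job $q$ spends in the system during $[0,T]$ exceeds the corresponding time under $\theta$ by at most $Z_q\mathbf 1\{t_q\le T\}$. This has mean $L\,\mathbb P(t_q\le T)$. The expected number of type $i$ departures by time $T$ is at most $\lambda_iT$, so the expected extra cost is at most $WLT$. Divide by $T$, let $T\to\infty$ and take the infimum over $\theta$. The same argument applies to $\theta^S$. $\square$

We note three consequences.

First, the workload under any policy is at least that of a work-conserving $M/G/1$ queue. For $\rho<1$ the Pollaczek–Khinchine formula therefore gives

$$g^*\ge\frac{\kappa}{1-\rho},\qquad\text{where }\kappa=\Big(\min_i c_i\mu_i\Big)\sum_i\frac{\lambda_i}{\mu_i^2}.$$

Hence $(g^C-g^*)/g^*\le(1-\rho)WL/\kappa$. The falling benefit of interruptions seen in the experiments is a feature of optimal policies too.

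Second, any lower bound on $g^C$ becomes a lower bound on $g^*$ after subtracting $WL$. A family of policies that is asymptotically optimal among committed policies as $\rho\to1$ remains so when interruptions are allowed.

Third, $g^S$ depends on the network only through the distances between demand points. Two networks with the same distances and span at most $M$ therefore have values of $g^*$ within $WM/\tau$ of each other. The same quantity bounds what can be gained over $g^S$ by choosing well among shortest paths, a refinement that Tian and Shone suggest for future work.

### 3.2 The construction

Call a policy *stepwise* if it never abandons an activity. Such a policy can still change direction at intermediate stages. The first lemma makes any policy stepwise.

**Lemma 3.3.** *For every policy $\theta$ there is a stepwise policy $\mathcal A\theta$ that simulates a copy of $\theta$ in real time, on the real arrivals, with the following properties.*

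*(i) The copy has the law of a system controlled by $\theta$.*

*(ii) The real server performs a positive number of pauses, fixed at time zero, and then the steps of the copy in the same order. It starts none of these before the copy has completed it.*

*(iii) If the copy completes a step at time $t$, the real server completes it at time $t+Z$. Given the arrival process and the copy's history up to $t$, the delay $Z$ has distribution $\mathrm{Exp}(\nu)$.*

The proof is in Appendix A. The real server works through a list of steps, and whenever the list runs out, the copy is declared to have completed its current activity. Seen from the copy, the remaining duration of the list is always $\mathrm{Exp}(\nu)$, so the lag does not accumulate.

Next we remove changes of direction. In a sequence of steps, a *hop* is a block that begins with an edge step out of a demand point $i$ and ends with the first edge step into a demand point $j$, possibly $j=i$. A hop contains no job steps and has at least $\delta(i,j)$ steps. Moreover $\delta(i,j)\le M$.

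To *straighten* the sequence, replace the last $\delta(i,j)$ steps of each hop by a fixed shortest path from $i$ to $j$, and replace its other steps by pauses. If a hop never ends, replace all its steps by pauses. Every step keeps its rate and every job step still takes place at the correct node. We will use the following property.

**(S)** Whether a trip starts at a given step, and which trip it is, is determined by the original sequence up to $M-1$ steps later. If the original server resumes processing sooner, the sequence up to that moment suffices.

**Lemma 3.4.** *Let $\theta$ be any policy and $m=M$, or let $\theta$ be stepwise and $m=M-1$. There is a setup-committed policy, which is committed in the second case, that delays each departure of $\theta$ by an $\mathrm{Erl}(m,\tau)$ time. This distribution holds conditionally on the arrival process and the history of $\theta$ up to the departure.*

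The proof is in Appendix B. Here the duration of the real server's $k$th edge step or pause is reused as the duration of the copy's $(k+m)$th.

*Proof of Theorem 3.1.* Part (a) is Lemma 3.4 with $m=M$. For part (b), apply Lemma 3.4 with $m=M-1$ to $\mathcal A\theta$. The history of $\mathcal A\theta$ up to the departure of $q$ determines both the history of its copy up to $t_q$ and the first delay. The two delays are therefore conditionally independent, with the stated distributions. $\square$

### 3.3 Sharpness

One might expect a whole setup time per job to be a crude estimate, especially when the server rarely travels. It is in fact the exact worst case.

**Theorem 3.5. (Sharpness.)** *For every integer $M\ge1$ and every $\rho\in(0,1)$,*

$$\sup\ \frac{g^S-g^*}{WM/\tau}=1,$$

*where the supremum is over all systems with span $M$ and load $\rho$. If $\rho<1/(2M+1)$, then also $\sup\,(g^C-g^*)/(WL)=1$.*

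The proof is in Appendix C. In the extremal systems, cheap jobs at many remote points use almost all the available travel time. Urgent jobs can be collected only on the way from one remote point to another. A setup-committed server must decide where to collect $M$ edges earlier than a free server, and cannot afford to correct its choice.

The term $1/\nu$ in $L$ is also needed. A committed policy with finite cost processes type $j$ for a fraction $\lambda_j/\mu_j$ of the time, and every arrival in that time waits for the current job. Hence $g^C\ge W\lambda_j/\mu_j^2$. Take two adjacent demand points with $\mu_1$ and $\tau$ large and $c_2$ small. Preemptive priority to type 1 makes $g^*/W$ arbitrarily small, while the lower bound on $g^C/W$ approaches $\rho/\nu$.

### 3.4 Several servers and several stages

Suppose now that finitely many servers share the queues. Server $k$ has its own network, containing some of the demand points, and its own rates $\tau_k$ and $\mu_{ki}$. Let $\nu_k$ be the smallest of its rates and let $M\ge1$ bound all the spans. An unrestricted policy may move a job between servers, and may put several servers on one job with their rates adding. A committed or stepwise policy must give each job step to a single server.

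We may also let each job follow a fixed finite route of types, becoming a job of the next type when it is processed. Each type belongs to one route and occurs once on it, and external arrivals join the first type of a route. This includes re-entrant lines with setups.

**Theorem 3.6.** *For every policy $\theta$ there is a committed policy, coupled with $\theta$ on the same arrivals, with the following properties.*

*(a) If every route has one stage, a job completed by server $k$ at time $t$ under $\theta$ leaves at time $t+Z$. Given the arrival process and the history of $\theta$ up to $t$, the delay $Z$ has distribution $\mathrm{Erl}(M,\nu_k)$. Consequently $g^C\le g^*+WM/\min_k\nu_k$.*

*(b) For arbitrary routes, the queue lengths $x_i$ and $x_i'$ under the two policies satisfy*

$$\mathbb E\ \max_i\ \sup_{t\le T}|x_i'(t)-x_i(t)|\le C_0\log(2+T)\qquad\text{for all }T\ge0,$$

*where $C_0$ does not depend on $\theta$ or on the arrival process.*

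The proof is in Appendix D. The error in (b) vanishes when time is scaled by $n$ and queue lengths by $\sqrt n$. Thus, for fixed service and switching rates, every diffusion limit of the queue lengths that is attainable with interruptions is attainable without them. No resource pooling condition is required.

## 4 Index heuristics

Interruptions offer only a bounded gain, but using them badly can cause an unbounded loss. We show this for the $K$-stop heuristics of Tian and Shone.

These heuristics consider sequences $s$ of at most $K$ distinct demand points. The index $\psi(s)$ is computed in a fluid model in which each edge takes time $1/\tau$ and the server empties the points of $s$ in turn. The server earns reward at rate $c_i\mu_i$ while processing at $i$, and $\psi(s)$ is its average reward per unit time. For a one-stop sequence $(j)$ started from node $v$, the fluid processing time is

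$$T_j=\frac{x_j+\lambda_j\delta(v,j)/\tau}{\mu_j-\lambda_j}.$$

We need only the following two consequences of the algorithm in their Section 3.2. Its derivative test plays no role here, because one-stop sequences always pass it.

**(R1)** At an intermediate stage, $(j)$ is classed as high-priority if $\psi((j))\ge\rho c_j\mu_j$. If high-priority sequences exist, the server heads for the first point of one with the largest index among them.

**(R2)** At a non-empty demand point $v$, the server attempts to leave if some $j\ne v$ satisfies

$$\frac{c_j\mu_jT_j}{T_j+2\delta(v,j)/\tau}\ \ge\ \rho c_j\mu_j+(1-\rho)c_v\mu_v .$$

**Theorem 4.1. (Instability.)** *Let the network be a path with demand points 1 and 2 at its ends and two intermediate stages between them. Fix $\rho\in(0,1)$ and $0<\varepsilon<\min\{\rho/2,(1-\rho)/3\}$, and set*

$$\mu_1=\mu_2=1,\quad \lambda_1=\rho-\varepsilon,\quad\lambda_2=\varepsilon,\quad\tau=\frac{3\varepsilon}{1-\rho},\quad c_1=1,\quad c_2=\frac\varepsilon2 .$$

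*For every $K\ge1$, the long-run expected rate of type 2 departures under the $K$-stop heuristic is at most*

$$\frac{1080\,\varepsilon}{\rho^3(1-\rho)^3}\,\lambda_2 .$$

*For small $\varepsilon$, therefore, $\mathbb E\,x_2(t)$ grows linearly and the average cost is infinite.*

The proof is in Appendix E. The optimal cost is finite, by the stability theorem of Tian and Shone. The heuristic fails because a single type 1 arrival calls the server back from a journey to point 2, however long the queue there has become. Its test compares the work to be done with the travel still ahead, and ignores the travel that is thrown away.

## 5 Conclusions

In the network model of Tian and Shone, the right to interrupt setups is worth at most one longest direct setup time per job, and this bound is sharp at every load. Removing interruptions of processing as well adds at most one mean processing time of the slowest type to the bound. The classical model therefore determines the optimal cost of the more flexible one up to an explicit constant. Theorem 4.1 shows that heuristics which interrupt freely need a separate safeguard for stability.

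Our couplings use exponential activity times, and the policies they produce depend on the history. We do not know whether $g^S/g^*$ is bounded by a universal constant, whether $g^C-g^*$ tends to zero in heavy traffic on a fixed network, or whether the logarithm in Theorem 3.6(b) is necessary.

## Appendices

### A Proof of Lemma 3.3

We prove the lemma for several servers, with $\nu_k$ in place of $\nu$ for the steps of server $k$.

**The policy.** Each real server has a list of steps, which it performs in order and without gaps. Initially, list $k$ contains a geometric number of pauses, with values in $\{1,2,\dots\}$ and mean $\tau_k/\nu_k$. Their total duration is $\mathrm{Exp}(\nu_k)$.

The copy receives the real arrivals and chooses its activities by $\theta$. Let $r_k\ge\nu_k$ be the rate of the current activity of its server $k$. That activity is declared complete when either

1. real server $k$ finishes the last step on its list, or
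2. an independent auxiliary clock with hazard rate $r_k-\nu_k$ rings.

The completed step is immediately appended to list $k$, which is therefore never left empty. The copy is not told which event occurred.

Each real server follows the same walk as its counterpart. A job is listed only after it has arrived, and only once. Hence the steps are feasible. The controller learns the duration of a real step only by observing its end, so this is an admissible stepwise policy. It satisfies (ii).

**The invariant.** Let $t_n$ be the time of the copy's $n$th completion, with $t_0=0$. Let $\mathcal H_n$ be generated by the entire arrival process, the seed of $\theta$, and the times and identities of the copy's first $n$ steps. Let $Z_k$ be the remaining duration of list $k$ just after $t_n$. We claim that, given $\mathcal H_n$, the $Z_k$ are independent with distributions $\mathrm{Exp}(\nu_k)$.

This holds for $n=0$. Suppose it holds for $n$. Given $\mathcal H_n$, the rate $r_k(u)$ that server $k$ of the copy would use at time $t_n+u$, in the absence of further completions, is a deterministic function of $u$. Events 1 and 2 are independent competing risks with hazards $\nu_k$ and $r_k(u)-\nu_k$. The next completion is therefore by server $k$ at time $t_n+u$ with density

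$$r_k(u)\exp\Big(-\sum_l\int_0^ur_l(w)\,dw\Big). \tag{2}$$

Condition on this outcome and write $r=r_k(u)$. By memorylessness, the other lists have independent $\mathrm{Exp}(\nu_l)$ remaining durations. Independently of them, the remaining duration of list $k$ is zero with probability $\nu_k/r$ and $\mathrm{Exp}(\nu_k)$ otherwise. The appended step adds an independent $\mathrm{Exp}(r)$ duration. The Laplace transform of the total is

$$\left[\frac{\nu_k}{r}+\Big(1-\frac{\nu_k}{r}\Big)\frac{\nu_k}{\nu_k+z}\right]\frac{r}{r+z}=\frac{\nu_k}{\nu_k+z}.$$

This proves the claim for $n+1$.

Expression (2) is the law of the next completion under $\theta$, and the rates are bounded, so (i) follows. A step appended at $t_n$ is last on its list, so the real server completes it at $t_n+Z_k$. This gives (iii). $\square$

### B Proof of Lemma 3.4

Call an edge step or a pause a *move*. Let $\xi_1,\xi_2,\dots$ be independent $\mathrm{Exp}(\tau)$ variables and put $\Gamma_k=\xi_1+\dots+\xi_k$, with $\Gamma_0=0$. Give each job an independent exponential size.

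We realize the system controlled by $\theta$ as follows. Let $P(t)$ be the time spent processing up to $t$, and let $\sigma(t)=t-P(t)$. The $k$th move completes when $\sigma$ reaches $\Gamma_k$, and a job completes when its accumulated processing reaches its size. Every activity then has the correct hazard rate. Let $N(t)$ be the number of moves completed by time $t$.

**The real schedule.** The real server first idles for time $\Gamma_m$. It then reproduces the processing periods of $\theta$ and the straightened moves, in their original order, each move being placed according to its completion time. Processing periods keep their lengths and their jobs. The $k$th move is given duration $\xi_{k+m}$.

The processing that $\theta$ performs at time $t$ is thus performed at real time

$$P(t)+\Gamma_{N(t)+m}=t+\big(\Gamma_{N(t)+m}-\sigma(t)\big). \tag{3}$$

This is at least $t$. For $m\ge1$ we have $\Gamma_{N(t)+1}>\sigma(t)$, and for a stepwise policy $\sigma(t)=\Gamma_{N(t)}$ during processing. The required job has therefore arrived.

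No processing occurs between the moves of a hop, so the edges of each trip are consecutive in the real schedule. If $\theta$ is stepwise, each job is also processed in one piece.

**The schedule is non-anticipating.** Suppose the real server has reproduced $p$ units of processing and exactly $k-1$ moves. The real time is $p+\Gamma_{k+m-1}$. The controller has observed the arrivals up to this time, the variables $\xi_1,\dots,\xi_{k+m-1}$, and the outcomes of the first $p$ units of processing.

Every $t$ with $P(t)\le p$ and $\sigma(t)\le\Gamma_{k+m-1}$ is at most the current real time. The controller can therefore reconstruct the history of $\theta$, and its chosen activity, for all such $t$. This takes it to the moment when $\theta$ resumes processing or completes move $k+m-1$, whichever comes first.

If $m=M$, the controller thus knows moves $k,\dots,k+M-1$, or as many of them as precede the next processing. The same holds if $\theta$ is stepwise and $m=M-1$, because the activity begun when move $k+M-2$ ends is certain to be the next step. By (S), a real server that is not already on a trip knows whether to process, to pause or to start a trip, and knows the whole trip when it starts.

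The variable $\xi_{k+m}$ is independent of everything used before the $k$th real move begins, and is revealed only when that move ends. Job sizes are revealed only by processing. The real system therefore has the correct dynamics under an admissible setup-committed policy.

**The delay.** Suppose job $q$ leaves at $t_q$ under $\theta$. By (3), its delay is $\Gamma_{N(t_q)+m}-\sigma(t_q)$. This is zero if $m=0$. Otherwise it is the distance from $\sigma(t_q)$ to the $m$th subsequent point of the Poisson process $(\Gamma_k)$.

Condition on the arrivals, the seed and the job sizes. Then $\sigma(t_q)$, taken to be infinite if $q$ never leaves, is a stopping time for this Poisson process. The process up to that stopping time determines the history of $\theta$ up to $t_q$. The strong Markov property gives the distribution $\mathrm{Erl}(m,\tau)$. $\square$

### C Proof of Theorem 3.5

Corollary 3.2 gives the upper bounds. We construct systems that approach them.

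**The system.** Take $\tau=1$. There are $n$ *near* and $n$ *far* demand points. Each far point is joined to its own hub by a path of $M-1$ edges, and every hub is adjacent to every near point. When $M=1$, each far point is its own hub. Every near–far distance is $M$ and every near–near distance is 2. Every path between far points passes through a near point. The span is therefore $M$.

For small $a>0$, define

$$b=\frac{1-\rho-a^2}{2M},\qquad s=\frac{\rho-a}{b},\qquad C=2M+s,\qquad R=\frac{s^2+2Ms+M(2M+1)}{C}.$$

Each near point has arrival rate $a/n$, processing rate 1 and holding cost 1. Each far point has arrival rate $b/n$, processing rate $1/s$ and holding cost $c$. The load is $a+bs=\rho$, and $bC=1-a-a^2$. The server starts at a near point. We choose $c$ and then $n$ below. Constants in $O(\cdot)$ depend only on $M$ and $\rho$.

**An upper bound on $g^*$.** Let the server make repeated tours. At the start of a tour it selects the oldest far job, travels to it and processes it. If there is none, it travels to any far point and idles for an exponential time of mean $s$. It then returns, keeping its last edge aimed at the oldest near job present, or at any near point if there is none. On arrival it processes that job, if any, and starts the next tour.

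Tour durations, excluding near processing, are independent copies of a variable $U$ with mean $C$ and variance $2M+s^2$. Thus $\mathbb EU^2/(2C)=R$. The near jobs wait as in an $M/G/1$ queue with multiple vacations distributed as $U$ and service times $U+S$, where $S$ is an independent $\mathrm{Exp}(1)$ variable. By the vacation decomposition (Fuhrmann and Cooper (1985)), their mean wait is

$$\frac{a\,\mathbb E(U+S)^2}{2(1-a(C+1))}+\frac{\mathbb EU^2}{2C}=R+O(a).$$

The near queue regenerates whenever a tour ends with no near job present. Let $J$ and $A$ be the numbers of tours and far arrivals in a regeneration cycle. These and the cycle length have finite second moments. Also $\mathbb EJ>\mathbb EA$, because tours occur at long-run rate $(1-a)/C>b$.

The numbers of far jobs at consecutive regenerations satisfy $Q'\le(Q-J)^++A$, with $(J,A)$ independent of $Q$. Hence

$$\mathbb E[Q'^2-Q^2\mid Q]\le-2(\mathbb EJ-\mathbb EA)Q+\mathbb E(A-J)^2+\mathbb EA^2 .$$

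Summing over cycles shows that the long-run mean number of far jobs is at most some $\bar Q<\infty$, which does not depend on $n$ or $c$. Set $c=a^2/(1+\bar Q)$. Then

$$W\le a+a^2,\qquad g^*\le a(R+1)+O(a^2). \tag{4}$$

**The time budget of a setup-committed policy.** Take $n\ge(1+1/c)/a^2$. We will prove that every setup-committed policy satisfies

$$g_\theta\ge a(R+M+1)-O(a^2). \tag{5}$$

We may assume $g_\theta\le1$. Choose horizons $T'\to\infty$ along which the average cost tends to $g_\theta$. Each interval $[T'-T'^{2/3},T']$ contains a time $T$ at which the expected number of jobs is $o(T)$. The average cost still tends to $g_\theta$ along these times $T$. All rates and time fractions below are limits of expectations along a common subsequence of them.

Departure rates then equal arrival rates. The server processes near jobs for a fraction $a$ of the time and far jobs for a fraction $bs$.

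Split each trip at the demand points it passes through. The resulting *legs* are inbound (far to near, $M$ edges), outbound (near to far, $M$ edges) or lateral (near to near, 2 edges, possible only if $M\ge2$). Let $\ell$ be the rate of lateral legs and $v$ the rate of visits to far points. Let $v_1\le v$ be the rate of those visits in which a job is completed. Each of the $2M$ edge positions on inbound and outbound legs occupies a fraction $v$ of the time, so

$$2Mv+2\ell\le1-\rho=2Mb+a^2 .$$

Of the jobs completed in one far visit, all but the oldest arrived at a point that was non-empty or occupied by the server. Such arrivals have rate at most $(b/n)(g_\theta/c+1)\le ba^2$. It follows that

$$v_1\ge b(1-a^2),\qquad v-v_1+\ell=O(a^2). \tag{6}$$

**The wait of a near job.** Define a function $h$ of the server's situation as follows.

| Situation | $h$ |
|---|---|
| On edge $k$ of an inbound leg | $3M+s-k+1$ |
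| Stationary at a near point, or on a lateral leg | $2M+s$ |
| On edge $k$ of an outbound leg | $2M+s-k+1$ |
| Stationary at a far point, before the first completion of the visit | $M+s$ |
| Stationary at a far point, after it | $M$ |

For a server that only makes tours, $h$ is the mean time until it finishes an inbound leg that has not yet begun. We have $h\le B:=3M+s$. The fourth situation occupies a fraction at least $sv_1$ of the time. By (6), the time average of $h$ satisfies

$$\bar h\ \ge\ v_1\Big[s(M+s)+\sum_{j=1}^{2M}(M+s+j)\Big]=v_1C(R+M)\ \ge\ R+M-O(a). \tag{7}$$

We keep at most one near job *tagged*. When no job is tagged, a new near job is tagged unless the server is on a lateral leg, is stationary at the job's node, or is on an inbound leg to that node. The tag is removed when a lateral leg begins, or when an inbound leg that began after the tagging ends. Since legs cannot be altered, a job is never processed while tagged. If $p$ is the fraction of time for which a job is tagged, then $g_\theta\ge p+a$.

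Define $\Phi=0$ when no job is tagged. While a job is tagged, let $\Phi=h$ until a new inbound leg begins, and let $\Phi=M-k+1$ on edge $k$ of that leg.

The process $\Phi$ increases only at taggings. Its mean rate of increase is at least $a(1-1/n)(\bar h-Bp-2B\ell)$.

While a job is tagged, an edge completion lowers $\Phi$ by 1, and the first completion of a far visit lowers it by $s$. These occur at rates 1 and $1/s$ during the respective activities, so together they contribute at most $p$ to the mean rate of decrease. The only other decreases occur when a lateral leg begins or a far visit ends without a completion. By (6) they contribute $O(a^2)$.

Since $\Phi$ is bounded, its rates of increase and decrease agree. Using (7) and $1/n\le a^2$, we obtain

$$p(1+aB)\ge a(R+M)-O(a^2).$$

This proves (5).

Combining (4) and (5) gives $(g^S-g^*)/W\ge M-O(a)$, and we let $a\to0$. If $\rho<1/(2M+1)$, then $s<1$ for small $a$. In that case $\nu=\tau$ and $L=M$, and the second assertion follows from $g^C\ge g^S$. $\square$

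### D Proof of Theorem 3.6

**Part (a).** Say that a stepwise policy has *notice* $m$ if, whenever a server begins a step, the history determines that step and the server's next $m-1$ steps. Every stepwise policy has notice 1.

If $\theta'$ has notice $m$, then $\mathcal A\theta'$ has notice $m+1$. Indeed, when a real server begins a step taken from the copy, the copy has completed that step and begun the following one. The next $m$ steps are therefore known. During the initial pauses, the number of those pauses and the first $m$ steps of the copy are known.

Hence the $M$-fold iterate $\mathcal A^M\theta$ has notice $M$. By (S), each server can execute the straightened version of its sequence and knows each trip when it starts. Straightening preserves the rate of every step, so all completion times can be kept unchanged. The result is a committed policy.

Each application of $\mathcal A$ delays a step of server $k$ by an $\mathrm{Exp}(\nu_k)$ time, conditionally on a history that determines the earlier delays of that step. The total delay is thus $\mathrm{Erl}(M,\nu_k)$. The cost bound follows as in Corollary 3.2.

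**Part (b).** Use the same timed sequences of steps. Only the innermost copy, which runs $\theta$, needs to keep track of jobs, since the other layers use steps only through their order and rates. When a real server begins a type $i$ job step, it takes any waiting type $i$ job. If none is waiting, it idles for an exponential time of the same rate. We call this a *miss*.

Let $C_i(t)$ and $C_i'(t)$ count type $i$ job completions under $\theta$ and in the real system, and let $Y_i(t)$ count the misses begun. Let $P$ be the largest number of steps, at any time up to $T$, that have been completed under $\theta$ but not by the real servers. For $t\le T$,

$$0\le C_i(t)-C_i'(t)\le P+Y_i(t).$$

When a type $i$ miss begins, every job that has really reached type $i$ has been taken by an earlier step. The number of type $i$ steps begun is at most $C_i(t)$, which is at most the number of jobs that have reached type $i$ under $\theta$. So at that moment $Y_i(t)$ is at most the difference between the numbers of jobs that have reached type $i$ in the two systems.

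This difference is zero for the first type of a route. If $j$ precedes $i$, it equals $C_j(t)-C_j'(t)\le P+Y_j(t)$. Induction along the route gives $0\le C_i-C_i'\le HP$, where $H$ is the greatest route length. Hence $|x_i'(t)-x_i(t)|\le HP$ for $t\le T$.

It remains to bound $\mathbb EP$. Let $\bar r$ be the sum over servers of their largest rates, and let $\nu_0=\min_k\nu_k$. Let $Z^*$ be the largest delay of a step completed under $\theta$ by time $T$, or zero if there is none. There are at most $\bar rT$ such steps on average, each with an Erlang delay as in part (a). Thus

$$\mathbb E\,e^{\nu_0Z^*/2}\le1+2^M\bar rT .$$

Let $n(j,l]$ count the steps completed under $\theta$ in $(j,l]$, and let $\Xi$ be the maximum of $n(j,l]-2\bar r(l-j)$ over integers $0\le j\le l\le\lceil T\rceil$. Completions have intensity at most $\bar r$, so $\mathbb E\,e^{n(j,l]}\le e^{(e-1)\bar r(l-j)}$. Hence $\mathbb E\,e^{\Xi}\le(T+2)^2$.

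Every step outstanding at time $t\le T$ was completed under $\theta$ within the preceding $Z^*$ time units. Therefore $P\le\Xi+2\bar r(Z^*+2)$. By Jensen's inequality, $\mathbb E\,\Xi$ and $\mathbb EZ^*$ are $O(\log(2+T))$, with constants depending only on $M$, $\bar r$ and $\nu_0$. $\square$

### E Proof of Theorem 4.1

The parameters satisfy $\lambda_1>\rho/2$, $\tau<1$ and $c_2<\tau/6$. If the fluid server reaches point 1 after time $t$ and then empties it, the proportion of the total time not spent processing type 1 is

$$\frac{(1-\lambda_1)t}{x_1+t}. \tag{8}$$

This is nondecreasing in $t$.

**At an intermediate stage with $x_1\ge1$, the server heads for point 1.** Put $y=\tau x_1\ge\tau$. Point 1 is at most two edges away, so (8) gives

$$1-\psi((1))\le\frac{2(1-\lambda_1)}{y+2}<1-\rho .$$

The last inequality holds because $(1-\rho)y\ge3\varepsilon>2\varepsilon$. By (R1), the sequence $(1)$ is high-priority.

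The only sequences that start at point 2 are $(2)$ and $(2,1)$. We have $\psi((2))\le c_2<\rho<\psi((1))$. The sequence $(2,1)$ takes at least $4/\tau$ to reach point 1, and earns reward at rate at most $c_2$ until then. Hence

$$1-\psi((2,1))\ \ge\ (1-c_2)\frac{4(1-\lambda_1)}{y+4}\ >\ \frac{2(1-\lambda_1)}{y+2}.$$

The strict inequality is equivalent to $c_2<y/(2y+4)$, which holds because $y/(2y+4)\ge\tau/(2\tau+4)>\tau/6$. Both sequences therefore have a smaller index than $(1)$, whatever the value of $x_2$. The selected sequence starts at point 1.

**The server does not process at point 2 when $x_1\ge X:=\lceil4/\varepsilon\rceil$.** We have $T_1\ge x_1$, so

$$1-\frac{T_1}{T_1+6/\tau}\le\frac{6}{\tau x_1}\le\frac{1-\rho}{2}\le(1-\rho)(1-c_2).$$

This is the condition in (R2).

**Counting departures.** An *excursion* runs from a departure of the server from point 1 until its next return, if any. The expected number of excursions begun by time $T$ is at most $\tau T$.

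During an excursion $x_1$ cannot decrease. By the first claim, the excursion reaches point 2 only if two further edges are completed before the next type 1 arrival. Given the past, this has probability at most $(\tau/\lambda_1)^2$.

By the second claim, all type 2 processing in the excursion ends within $X$ type 1 arrivals of first reaching point 2. Its conditional expected duration is at most $X/\lambda_1$. The same bound covers the period before the first visit to point 1.

Since $\mu_2=1$ and $X\le5/\varepsilon$, the expected number of type 2 departures by time $T$ is at most

$$\frac{\tau^3X}{\lambda_1^3}\,T+\frac X{\lambda_1}\ \le\ \frac{1080\,\varepsilon^2}{\rho^3(1-\rho)^3}\,T+\frac X{\lambda_1}.$$

As $\lambda_2=\varepsilon$, the theorem follows. $\square$
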